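# Landmark Flow Matching and the Price of Censoring in Time-to-Event Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator of event times can be trained on censored data by imputing the missing outcomes with the current model and then refitting. Censored flow matching follows this scheme, but its guarantee requires an infinite sample, an unrestricted vector field, and static covariates. We determine what can be learned from $n$ subjects and a class of $N$ models when covariates change over time and censoring depends on their history in an unknown way. We first propose landmark flow matching (LFM), which uses only sampling and least squares. Under a bounded censoring hazard, LFM converges from every initialization and satisfies a complete-data oracle inequality up to a constant factor, for every finite class of bounded vector fields. We then assume only that each subject is followed to the event with probability at least $g$. In this case the minimax total variation error is of order $(\log N/n)^{g}$ for $g<1/2$ and $(\log N/n)^{1/2}$ for $g>1/2$, with an exact logarithmic correction at $g=1/2$. Thus the follow-up probability sets the exponent of the rate, even when there are only two candidate generators and one of them is correct.

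*Keywords:* Coarsening at random, flow matching, landmarking, minimax rate, survival analysis, time-varying covariates

## 1 Introduction

Clinical records accumulate over time, and both the prognosis of a patient and the chance of losing that patient to follow-up depend on what has been recorded so far. A useful survival generator should therefore produce an uncensored outcome from any partial history. It must also be trainable when censoring is driven by that same history.

Existing methods take one of two approaches. The first models the censoring mechanism and reweights the observations (Robins and Rotnitzky, 1992; Jonkers et al., 2026), so its validity rests on a second model. The second completes the censored observations with the outcome model itself, as in the self-consistency algorithm of Efron (1967). Censored flow matching (CFM; Tan et al., 2026) is a recent method of this kind. It alternates between sampling from a truncated flow and fitting a vector field by least squares.

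Tan et al. (2026) show that CFM coincides with an expectation–maximization (EM) algorithm when the population loss is minimized over all vector fields. They obtain convergence by assuming a unique stationary point, and they leave time-varying covariates open. Both restrictions matter. In a restricted class, a wrong model can be sustained by its own imputations. With internal time-varying covariates, the hazard no longer determines the law of the remaining lifetime (Kalbfleisch and Prentice, 2002), and a model for that law does not supply a likelihood for the observed data. This raises a basic question: *is a good model of the outcome enough to learn from censored data at the complete-data rate?*

We answer this question without modeling the covariate process or the censoring mechanism. When the censoring hazard is bounded, the answer is yes. We introduce landmark flow matching (LFM), which trains a single generator conditionally on survival to a random landmark time. An imputation can then affect only the training records with earlier landmarks. Favoring late landmarks turns this ordering into a global contraction, without convexity of the class and without requiring censoring to be light (Theorem 1).

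Under the usual positivity condition alone, the answer depends on the amount of censoring. Suppose that every subject is followed to the event with probability at least $g$. For classes of $N$ models, the minimax error has order $\psi_g(\log N/n)$, where

$$
\psi_g(\varepsilon)=
\begin{cases}
\varepsilon^{g}, & 0<g<1/2,\\
\sqrt{\varepsilon\log(e/\varepsilon)}, & g=1/2,\\
\sqrt{\varepsilon}, & 1/2<g<1
\end{cases}
\tag{1}
$$

(Theorems 2 and 3). With static covariates or a known censoring law, $g$ affects only the constant. Here it determines the exponent once more than half of the subjects may be lost.

### 1.1 Related Literature

**Generative EM for Incomplete Data.** Rozet et al. (2024) train diffusion models by EM. Hosseintabar et al. (2025) impute with a conditional generator, as we do, and Modi et al. (2025) study a related self-consistent interpolant. The guarantees in the last two papers contain the error of fitting each intermediate completed distribution. Bertrand et al. (2024) prove local stability of retraining when the synthetic fraction is small. Theorem 1 is global and asks the class to approximate only the true vector field.

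**Landmarking and Sequential Regression.** Landmark prediction is developed by van Houwelingen (2007). Regression on later predictions underlies sequential regression (Bang and Robins, 2005) and temporal-difference survival analysis (Maystre and Russo, 2022). Generative versions appear in reinforcement learning (Wu et al., 2023; Farebrother et al., 2025). The closest finite-sample guarantee, that of Wu et al. (2023), assumes Bellman completeness, meaning that the class is closed under the completion step. We avoid this assumption by building the exponential weight of Bielecki (1956) into the training distribution.

**Limits of Outcome Modeling.** Robins and Ritov (1997) use unlearnable covariate labels to obtain lower bounds for coarsened data. In offline reinforcement learning, Foster et al. (2022) and Jia et al. (2024) use the same device to show that a correct model and coverage of individual states do not ensure efficient learning. Xie and Jiang (2021) obtain positive results by pairwise comparisons under stronger coverage. Hu and Wager (2023) find overlap-dependent exponents when importance weights compound over time. We borrow hidden labels and pairwise comparisons from this work. In our setting, the importance weight of an entire trajectory is at most $1/g$. To our knowledge, the rate (1) and its transition at $1/2$ are new.

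### 1.2 Organization

Section 2 gives the setting and the LFM algorithm. Section 3 establishes its convergence, and Section 4 derives the minimax rate under positivity. Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Time-to-Event Generation with Time-Varying Covariates

We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for Kullback–Leibler divergence, and $\mathbb I(\cdot)$ for an indicator. For a law $q$ and a function $\sigma$, let $q(\sigma)=\int\sigma\,\mathrm dq$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

Let $T\in(0,1)$ be the event time. The outcome $W\in(0,1)\times\mathbb R^{d-1}$ consists of $T$ and any marks recorded by time $T$. Let $H_t$ be the path on $[0,t]$ of a càdlàg covariate process. Let $(\mathcal F_t)$ be the right-continuous filtration of the uncensored record, so that $T$ is a stopping time and $W$ is $\mathcal F_T$-measurable.

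For a censoring time $C\in[0,\infty]$, put $Y=\min(T,C)$ and $\Delta=\mathbb I(T\le C)$. The data are $n$ independent copies of $(Y,\Delta,H_Y,\Delta W)$.

A *forecaster* $q$ measurably assigns to each $(t,H_t)$ a density $q_t$ for $W$. The target is the true forecaster $p$: for every stopping time $\tau$, $p_\tau$ is the conditional law of $W$ given $\mathcal F_\tau$ on $\{\tau<T\}$. In particular, $p_0$ is the baseline generator sought by CFM.

### 2.1 Completion at a Landmark

**Assumption 1 (Coarsening at random).** The process $G_t=\mathbb P(C>t\mid\mathcal F_1)$ has a nonincreasing, right-continuous version adapted to $(\mathcal F_t)$.

This allows censoring to depend arbitrarily on the past. For a forecaster $q$, define the completed outcome law

$$
\bar q=\Delta\,\delta_W+(1-\Delta)\,q_Y,
$$

where $\delta_W$ is the point mass at $W$.

**Proposition 1 (Validity of Completion).** Suppose Assumption 1 holds.

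(a) Given $(Y,H_Y)$ and $\Delta=0$, the law of $W$ is $p_Y$. For fixed $t$, given $H_t$ and $t<Y$, the law of $W$ is $p_t$.

(b) If $\tau$ is a stopping time and $\sigma$ is a bounded, $\mathcal F_\tau$-measurable random function on $\mathbb R^d$, then

$$
\mathbb E\big[\mathbb I(\tau\le C,\ \tau<T)\{p_\tau(\sigma)-\bar p(\sigma)\}\big]=0.
$$

### 2.2 Flow Matching at Random Landmarks

We use the Brownian-bridge form of flow matching (Föllmer, 1985; Chen et al., 2024). Let $\Psi_t:(t,1)\times\mathbb R^{d-1}\to\mathbb R^d$ replace the first coordinate $w_1$ by $\Phi^{-1}\{(w_1-t)/(1-t)\}$. Fix a grid $u_j=j/J$.

A vector field $v$ defines a forecaster $q^v$ as follows. Given the context $c=(t,H_t)$, run

$$
Z_0=0,\qquad Z_{j+1}=Z_j+J^{-1}v(u_j,Z_j,c)+J^{-1/2}\epsilon_j,
\tag{2}
$$

with independent standard normal vectors $\epsilon_j$, and return $\Psi_t^{-1}(Z_J)$.

To train on an outcome $w$, draw a standard Brownian bridge $B^\circ$ and form the interpolation $V_u=u\Psi_t(w)+B^\circ_u$. The loss is

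$$
\mathcal L(v;c,w)=\frac1J\sum_{j=0}^{J-1}\big\|v(u_j,V_{u_j},c)-J(V_{u_{j+1}}-V_{u_j})\big\|^2 .
\tag{3}
$$

Each subject receives an independent landmark $S$ with

$$
\mathbb P(S\le t)=e^{\beta(t-1)},\qquad 0\le t\le1.
\tag{4}
$$

This law has an atom at baseline and an increasing density afterwards.

**Algorithm 1: Landmark Flow Matching (LFM)**

*Input:* censored data, a class $\mathcal V$, any $v^{(0)}\in\mathcal V$, a tilt $\beta$, and a tolerance $\zeta\ge0$.

1. Set $K=\lfloor\log_2(n+1)\rfloor$. Form disjoint batches of sizes $m_k=2^{k-1}$, $k=1,\dots,K$.
2. For $k=1,\dots,K$:
   - Draw a landmark $S_i$ for each subject in batch $k$. Retain those with $S_i<Y_i$.
   - *E-step.* Set $\widetilde W_i=W_i$ if $\Delta_i=1$. Otherwise, generate $\widetilde W_i$ by (2), with field $v^{(k-1)}$ and context $(Y_i,H_{i,Y_i})$.
   - *M-step.* Choose $v^{(k)}\in\mathcal V$ that minimizes, to within $\zeta$,
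   $$
   \frac1{m_k}\sum_{i\text{ retained}}\mathcal L\big(v;(S_i,H_{i,S_i}),\widetilde W_i\big).
   $$
3. Return $\widehat q=q^{v^{(K)}}$.

Each subject is imputed at most once and enters at most one regression.

## 3 Convergence of LFM

**Assumption 2.** There are constants $\Lambda,b<\infty$ such that the following hold.

(a) $G_t=\exp(-\int_0^t\lambda_s\,\mathrm ds)$ with $0\le\lambda_s\le\Lambda$.

(b) In each context $c=(t,H_t)$, the law of $\Psi_t(W)$ under $p_t$ has density $e^{f(\cdot,c)}\varphi$, where $f(\cdot,c)$ is $b$-Lipschitz.

Neither condition imposes smoothness in the history. For static covariates, both follow from the assumptions of Tan et al. (2026), which make the event density Lipschitz and bounded below and the censoring hazard bounded.

With complete data, the population minimizer of (3) is

$$
v^*(u,z,c)=\nabla_z\log\int e^{f(z+\sqrt{1-u}\,y,\,c)}\varphi(y)\,\mathrm dy,
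$$

and $\|v^*\|\le b$. The complete-data approximation error of the class is

$$
\mathcal A(\mathcal V)=\min_{v\in\mathcal V}\mathbb E\Big[\mathbb I(S<T)\frac1J\sum_{j=0}^{J-1}\big\|(v-v^*)(u_j,V_{u_j},(S,H_S))\big\|^2\Big],
$$

where the interpolation is built from the true outcome. We measure the error of a forecaster on a new uncensored subject by

$$
\mathrm{Err}(q)=\mathbb E\Big[\mathrm{KL}(q_0\|p_0)+\int_0^T\mathrm{KL}(q_t\|p_t)\,\mathrm dt\Big].
$$

**Theorem 1 (Global Convergence of LFM).** Suppose Assumptions 1 and 2 hold. Let $\mathcal V$ be any class of $N\ge2$ measurable fields bounded by $b$, and let $\beta\ge\max\{1,32(2+b^2)\Lambda\}$. For every initialization,

$$
\mathbb E\,\mathrm{Err}(\widehat q)\le C_b\,e^{\beta+\Lambda}\Big\{\mathcal A(\mathcal V)+\frac{\log N}{n}+\frac1J+\zeta\Big\},
$$

where $C_b$ depends only on $b$.

The four terms are the approximation, estimation, discretization, and optimization errors of complete-data training. Censoring changes only the factor in front. The theorem covers any network with clipped output and finite-precision weights, in which case $\log N$ is at most the number of stored bits.

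**Remark 1 (Comparison with EM).** Neither CFM nor exact EM has this global property. Consider a class of two models with distinct densities $p$ and $q$, both bounded above and below. Let the censoring hazard be $\Lambda$ on $[0,1/2]$. As $\Lambda\to\infty$, the distribution completed by $q$ tends to $q$ in total variation. For large finite $\Lambda$, either M-step therefore returns $q$ again, even with infinite data.

## 4 The Price of Censoring under Positivity

A bounded hazard excludes dropout that concentrates at patient-specific times, such as just before a decisive examination. The standard positivity condition allows it.

**Assumption 3 (Positivity).** For a known $g\in(0,1)$, $\mathbb P(C\ge T\mid\mathcal F_1)\ge g$ almost surely.

In this section, all forecasters, including $p$, are almost surely right-continuous in total variation on $[0,T)$. We use the loss

$$
d(q,p)=\mathbb E\sup_{t<T}\mathrm{TV}(q_t,p_t).
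$$

### 4.1 Estimation at Disagreement Times

We again complete outcomes at landmarks, but now place the landmarks at the first times two candidates disagree by prescribed amounts. Fix $\varepsilon\in(0,1]$ and set

$$
r=\frac g{1-g},\qquad a(x)=x+\int_x^1(x/y)^r\,\mathrm dy,\qquad x_0=\frac{\varepsilon}{\psi_g(\varepsilon)}.
\tag{5}
$$

The function $a$ is strictly increasing on $(0,1]$, and $a(1)=1$.

For two forecasters $q,q'$, define

$$
D_t=\mathrm{TV}(q_t,q'_t),\qquad D^*=\sup\{D_t:t\le C,\ t<T\},
$$

$$
\tau_x=\inf\{t<T:D_t>a(x)\},\qquad \sigma_x=\tfrac12\operatorname{sign}(q_{\tau_x}-q'_{\tau_x}).
$$

The following two quantities can be computed from one censored record:

$$
\Omega_{q,q'}=\int_{x_0}^1\mathbb I\{D^*>a(x)\}\,\mathrm dx,
$$

$$
Z_{q,q'}=\int_{x_0}^1\mathbb I\{D^*>a(x)\}\{q_{\tau_x}(\sigma_x)-\bar q(\sigma_x)\}\,\mathrm dx.
$$

Thus $Z_{q,q'}$ checks the forecasts of $q$ against the outcome completed by $q$, in the directions in which $q$ differs from $q'$.

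Write $\mathbb P_n$ for the sample average. In the spirit of minimum distance estimation (Devroye and Lugosi, 2001), select from a class $\mathcal Q$ the forecaster

$$
\widetilde q\in\arg\min_{q\in\mathcal Q}\ \max_{q'\in\mathcal Q}\ \mathbb P_n\Big(Z_{q,q'}-\frac g8\Omega_{q,q'}^2\Big).
\tag{6}
$$

**Theorem 2 (Upper Bound under Positivity).** Suppose Assumptions 1 and 3 hold, and let $|\mathcal Q|\le N$. Suppose that

$$
\frac{\log N}{n}\le\varepsilon
\qquad\text{and}\qquad
\min_{q\in\mathcal Q}\mathbb E\sup_{t<T}\mathrm{TV}(q_t,p_t)^2\le\varepsilon.
$$

Then $\mathbb E\,d(\widetilde q,p)\le C_g\,\psi_g(\varepsilon)$, where $C_g$ depends only on $g$.

The bound does not depend on the dimension of the covariates or on how often they change. Since misspecification is allowed, it also applies to an infinite class through a finite net.

### 4.2 Optimality of the Rate

The matching lower bound already holds for a single baseline survival probability.

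**Theorem 3 (Lower Bound under Positivity).** For each $N\ge2$, there is a class $\mathcal Q$ of at most $N$ forecasters of $W=T$ with the following property. Let $g\in(0,1)$ and $n\ge\log N$, and let $\widehat s$ be any estimator. There is a data law with $p\in\mathcal Q$, satisfying Assumptions 1, 2(b), and 3, for which

$$
\mathbb E\big|\widehat s(H_0)-\mathbb P(T>2/3\mid H_0)\big|\ge c\,\psi_g\Big(\frac{\log N}{n}\Big).
$$

Here $H_0$ belongs to a new subject, and $b$ and $c>0$ are absolute constants.

Theorems 2 and 3 show that (1) is the exact minimax order over correctly specified classes of size $N$. The lower bound applies to every procedure, including doubly robust procedures that estimate the censoring law. It also shows that Assumption 2(a) in Theorem 1 cannot be replaced by positivity.

**Remark 2 (Origin of the Exponent).** In the least favorable laws for $g<1/2$, subjects await a diagnosis, and only about a fraction $g$ of those who leave the waiting group are seen to receive one. While the waiting fraction falls from $1$ to $F$, the gap between two forecasters can grow by a factor $F^{-g}$ without altering the observed law. An initial gap of $n^{-g}$ therefore stays invisible until the sample has no waiting subjects left.

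**Remark 3 (Two Classical Cases).** If $G$ is known, the inverse probability weights are bounded by $1/g$ and give root-$n$ baseline estimation. If covariates are static and $W=T$, the censoring factor cancels from likelihood ratios. The squared Hellinger distance between observed laws is then at least $g$ times that between event laws, so maximum likelihood again has the root-$n$ rate. For event-time generation, the slow rate thus requires both an unknown censoring law and an evolving history.

## 5 Discussion

A good outcome model is enough to learn a survival generator at the complete-data rate when the censoring hazard is bounded, and $O(\log n)$ least-squares fits achieve this. Under positivity alone, the same rate is attainable uniformly if and only if $g>1/2$.

The results have limitations. The factor $e^\beta$ in Theorem 1 is a worst-case constant that can be very large, and we have not studied the choice of $\beta$ numerically. Our sampler is stochastic, since velocity error alone does not control the divergence of a deterministic flow (Dax et al., 2023). The estimator (6) compares all pairs of models, and we do not know whether least-squares updates can attain (1). Finally, the least favorable data law in Theorem 3 depends on $n$, so faster convergence at a fixed law is possible.

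## Supplementary Materials

### A. Proof of Proposition 1

For $u\in(0,1)$, the time $C_u=\inf\{t\le1:G_t\le u\}$ is a stopping time. Substituting an independent uniform variable for $u$ reproduces the conditional law of $C$ given $\mathcal F_1$, with values above $1$ identified with $\infty$. It therefore suffices to treat a stopping time $C$ and then integrate over $u$.

In that case, $\{C<T\}$ and the history at $C$ on this event are $\mathcal F_C$-measurable, while $\{t<Y\}\in\mathcal F_t$. Part (a) follows from the definition of $p$.

For (b), the random function $\mathbb I(\tau\le C<T)\sigma$ is $\mathcal F_C$-measurable. Hence $\bar p(\sigma)$ may be replaced by $\sigma(W)$ inside the expectation. Since $\{\tau\le C,\tau<T\}\in\mathcal F_\tau$, the same is true of $p_\tau(\sigma)$. ∎

### B. Proof of Theorem 1

A *training record* is empty if $S\ge Y$. Otherwise it consists of the context $c=(S,H_S)$ and the path $(V_u)_{0\le u\le1}$. Let $\mathsf R_q$ be its law when censored outcomes are imputed from $q$, and put $\mathsf P=\mathsf R_p$. Define

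$$
\mathcal E(q)=\mathbb E\big[\mathbb I(S<Y)\,\mathrm{KL}(q_S\|p_S)\big].
$$

**Step 1: The E-step contracts.** The two laws $\mathsf R_q$ and $\mathsf P$ differ only through the imputation of retained censored subjects. The chain rule, data processing, (4), and Assumption 2(a) give

$$
\begin{aligned}
\mathrm{KL}(\mathsf R_q\|\mathsf P)
&\le\mathbb E\big[(1-\Delta)\,e^{\beta(Y-1)}\,\mathrm{KL}(q_Y\|p_Y)\big]\\
&=\mathbb E\int_0^T\lambda_tG_t\,e^{\beta(t-1)}\,\mathrm{KL}(q_t\|p_t)\,\mathrm dt\\
&\le\frac\Lambda\beta\,\mathcal E(q).
\end{aligned}
\tag{7}
$$

**Step 2: Comparison of path laws.** By Proposition 1(a), under $\mathsf P$ and given $c$, the endpoint $V_1$ has density $e^{f(\cdot,c)}\varphi$. The path therefore has density $e^{f(V_1,c)}$ with respect to Wiener measure. By the Föllmer representation (Föllmer, 1985; Lehec, 2013),

$$
\mathrm dV_u=v^*(u,V_u,c)\,\mathrm du+\mathrm dB_u
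$$

for a Brownian motion $B$. Moreover, $v^*(u,V_u,c)=\mathbb E\{\nabla f(V_1,c)\mid V_u,c\}$ is a martingale bounded by $b$.

Let $\delta_u$ be a predictable process with $\|\delta_u\|\le2b$, equal to zero on the empty record. Put

$$
\Gamma=\int_0^1\|\delta_u\|^2\mathrm du,\qquad
\ell=\int_0^1\delta_u^\top\mathrm dB_u-\frac\Gamma2,\qquad
h^2=1-\mathbb E_{\mathsf P}e^{\ell/2},
$$

and $\mathrm d\mathsf Q^\delta=e^\ell\mathrm d\mathsf P$. Girsanov's theorem gives

$$
\mathrm{KL}(\mathsf Q^\delta\|\mathsf P)=\tfrac12\mathbb E_{\mathsf Q^\delta}\Gamma,
\qquad
\mathrm{KL}(\mathsf P\|\mathsf Q^\delta)=\tfrac12\mathbb E_{\mathsf P}\Gamma.
$$

The density of $\mathsf Q^{\delta/2}$ is $e^{\ell/2+\Gamma/8}$, so

$$
h^2=\mathbb E_{\mathsf P}\big[e^{\ell/2}(e^{\Gamma/8}-1)\big]\ge\tfrac18\mathbb E_{\mathsf P}\big[\Gamma e^{\ell/2}\big].
$$

Also $e^\ell\le2e^{\ell/2}+(e^{\ell/2}-1)^2$, the last square has mean $2h^2$, and $\Gamma\le4b^2$. With $\kappa=8+4b^2$, it follows that

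$$
\mathrm{KL}(\mathsf Q^\delta\|\mathsf P)\le\kappa h^2\le\frac\kappa2\,\mathrm{KL}(\mathsf P\|\mathsf Q^\delta),
\tag{8}
$$

where the second inequality uses $1-e^y\le-y$.

Applying (8) to $-\delta/2$ gives $\mathbb E_{\mathsf Q^{-\delta/2}}\Gamma\le(\kappa/2)\mathbb E_{\mathsf P}\Gamma$. Therefore

$$
\log\mathbb E_{\mathsf P}e^{-\ell/2}
=\log\mathbb E_{\mathsf Q^{-\delta/2}}e^{3\Gamma/8}
\le\frac\kappa2\,e^{2b^2}\,\mathbb E_{\mathsf P}\Gamma.
\tag{9}
$$

**Step 3: One M-step.** For $v\in\mathcal V$, take

$$
\delta_u=v(u_j,V_{u_j},c)-v^*(u,V_u,c),\qquad u_j<u\le u_{j+1},
$$

and write $\Gamma_v,\ell_v,h_v^2,\mathsf Q_v$ for the corresponding quantities. Under $\mathsf Q_v$, the path follows (2) at the grid points. By data processing and (8),

$$
\mathcal E(q^v)\le\mathrm{KL}(\mathsf Q_v\|\mathsf P)\le\min(\kappa h_v^2,\,2b^2).
\tag{10}
$$

Given the context, the log density of $\mathsf Q_v$ with respect to Wiener measure is

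$$
\sum_j\Big\{v(u_j,V_{u_j},c)^\top(V_{u_{j+1}}-V_{u_j})-\frac1{2J}\|v(u_j,V_{u_j},c)\|^2\Big\}.
$$

Thus the loss (3) equals $-2\ell_v$ plus a term free of $v$.

Let $v^\circ$ attain $\mathcal A(\mathcal V)$. Orthogonality of the increments of the martingale $v^*$ gives

$$
\mathbb E_{\mathsf P}\Gamma_{v^\circ}\le\mathcal A(\mathcal V)+b^2/J.
\tag{11}
$$

Suppose now that $m$ independent records have law $\mathsf R=\mathsf R_q$, and let $\widehat v$ be the output of the M-step. Then

$$
\sum_i\ell_{\widehat v,i}\ge\sum_i\ell_{v^\circ,i}-m\zeta/2.
$$

We use the exponential moment argument for likelihood estimators (Zhang, 2006). The variable

$$
\Xi=\max_{v\in\mathcal V}\Big\{\frac12\sum_{i=1}^m\ell_{v,i}+mh_v^2\Big\}
$$

satisfies $\mathbb E_{\mathsf P^m}e^\Xi\le\sum_v(1-h_v^2)^me^{mh_v^2}\le N$. The entropy inequality $\mathbb E_\mu X\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^X$, applied to $\Xi$, yields

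$$
\mathbb E h_{\widehat v}^2\le\mathrm{KL}(\mathsf R\|\mathsf P)+\frac{\log N}m+\frac\zeta4+\mathbb E_{\mathsf R}(-\ell_{v^\circ}/2).
$$

Apply the entropy inequality again to the last term. Together with (7) and (9)–(11), this gives

$$
\mathbb E\,\mathcal E(q^{\widehat v})\le\frac{2\kappa\Lambda}\beta\,\mathcal E(q)+C_b\Big\{\mathcal A(\mathcal V)+\frac1J+\zeta+\frac{\log N}m\Big\}.
\tag{12}
$$

**Step 4: Iteration.** Our choice of $\beta$ ensures $2\kappa\Lambda/\beta\le1/4$. Since the batches are independent, (12) applies at each iteration conditionally on the past. The initial error is at most $2b^2$ by (10). Furthermore,

$$
4^{-K}\le\frac4{n^2},\qquad\sum_{k=1}^K\frac{4^{k-K}}{m_k}\le\frac8n.
$$

After enlarging $C_b$, we obtain

$$
\mathbb E\,\mathcal E(\widehat q)\le C_b\Big\{\mathcal A(\mathcal V)+\frac1J+\zeta+\frac{\log N}n\Big\}.
$$

Finally, $G_t\ge e^{-\Lambda}$, and both the atom and the density of $S$ are at least $e^{-\beta}$. Hence $\mathrm{Err}(q)\le e^{\beta+\Lambda}\mathcal E(q)$. ∎

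### C. Proof of Theorem 2

Write $P$ for expectation over one subject with the forecasters held fixed. Put $a_0=a(x_0)$.

**Step 1: A maximal inequality.** Fix $q,q'$, abbreviate $\Omega=\Omega_{q,q'}$, and let $\overline D=\sup_{t<T}D_t$. We claim that

$$
P(Z_{q,q'}+Z_{q',q})\ge\frac g2P\Omega^2+g(1-g)x_0\{d(q,q')-a_0\}.
\tag{13}
$$

As in the proof of Doob's maximal inequality, the argument integrates over crossing levels.

Let $F(y)=\mathbb P(D^*>y)$. Since $D^*=\overline D$ on $\{\Delta=1\}$, positivity gives

$$
F(y)\ge\mathbb P(D^*>y,\Delta=1)\ge g\,\mathbb P(\overline D>y)\ge gF(y).
\tag{14}
$$

Exchanging $q$ and $q'$ reverses the sign of $\sigma_x$. On $\{D^*>a(x)\}$, right-continuity gives

$$
(q_{\tau_x}-q'_{\tau_x})(\sigma_x)=D_{\tau_x}\ge a(x),
$$

whereas $(\bar q-\bar q')(\sigma_x)\le(1-\Delta)D^*$. Therefore

$$
Z_{q,q'}+Z_{q',q}\ge\int_{x_0}^1\Big[a(x)\,\Delta\,\mathbb I\{D^*>a(x)\}-(1-\Delta)\{D^*-a(x)\}_+\Big]\mathrm dx.
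$$

Taking expectations and using (14) and Fubini's theorem,

$$
\begin{aligned}
P(Z_{q,q'}+Z_{q',q})
&\ge\int_{x_0}^1\Big[g\,a(x)F(a(x))-(1-g)\int_{a(x)}^1F(y)\,\mathrm dy\Big]\mathrm dx\\
&=\int_{x_0}^1F(a(x))\big[g\,a(x)-(1-g)(x-x_0)a'(x)\big]\mathrm dx.
\end{aligned}
$$

By (5), $xa'(x)=r\{a(x)-x\}$. The last bracket therefore equals $gx+(1-g)x_0a'(x)$. For its first term,

$$
\int_{x_0}^1xF(a(x))\,\mathrm dx\ge\int_{x_0}^1(x-x_0)F(a(x))\,\mathrm dx=\tfrac12P\Omega^2.
$$

For its second term, (14) gives

$$
\int_{x_0}^1F(a(x))a'(x)\,\mathrm dx=\int_{a_0}^1F(y)\,\mathrm dy\ge g\{d(q,q')-a_0\}.
$$

This proves (13).

**Step 2: A good forecaster has small residuals.** Choose $q^\circ\in\mathcal Q$ such that $\eta=\sup_{t<T}\mathrm{TV}(q^\circ_t,p_t)$ satisfies $P\eta^2\le\varepsilon$. Consider the pair $(q^\circ,q)$, and write $\Omega_q=\Omega_{q^\circ,q}$.

Each $\tau_x$ is a stopping time, and

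$$
\{D^*>a(x)\}\subseteq\{\tau_x\le C,\ \tau_x<T\}\subseteq\{D^*\ge a(x)\}.
$$

On each path, the three indicators agree except at one value of $x$ at most.

Keep $\tau_x$, $\sigma_x$, and $D^*$ fixed, and replace $q^\circ$ by $p$ in the residual defining $Z_{q^\circ,q}$. The resulting integral has mean zero by Proposition 1(b). Since $|\sigma_x|\le1/2$, the replacement changes the integral by at most $2\eta\Omega_q$. Hence

$$
PZ_{q^\circ,q}\le2P(\eta\Omega_q)\le\frac g{16}P\Omega_q^2+\frac{16\varepsilon}g.
\tag{15}
$$

**Step 3: Sampling error.** Suppose that functions $(f_q)_{q\in\mathcal Q}$ satisfy $|f_q|\le3\Omega_q$. For $0<\gamma\le1$,

$$
\mathbb E\max_{q}\big\{(\mathbb P_n-P)f_q-\gamma P\Omega_q^2\big\}\le\frac{9\log N}{\gamma n}\le\frac{9\varepsilon}\gamma.
\tag{16}
$$

To see this, take $s=\gamma/9$. Since $\Omega_q\le1$ and $e^y\le1+y+y^2$ for $|y|\le1$,

$$
Pe^{s(f_q-Pf_q)}\le\exp(9s^2P\Omega_q^2)=\exp(s\gamma P\Omega_q^2).
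$$

Multiplying over subjects, summing over $q$, and applying Jensen's inequality gives (16).

Let $U_{q,q'}=Z_{q,q'}-(g/8)\Omega_{q,q'}^2$. Since $|Z_{q,q'}|\le\Omega_{q,q'}$, we have $|U_{q,q'}|\le(9/8)\Omega_{q,q'}$. By (15) and (16) with $\gamma=g/16$,

$$
\mathbb E\max_q\mathbb P_nU_{q^\circ,q}\le160\,\varepsilon/g.
$$

By (6), this maximum dominates both $\mathbb P_nU_{\widetilde q,q^\circ}$ and $\mathbb P_nU_{q^\circ,\widetilde q}$. Apply (16) to $f_q=-U_{q,q^\circ}-U_{q^\circ,q}$ with $\gamma=g/4$. We obtain

$$
\mathbb E\Big[P(Z_{\widetilde q,q^\circ}+Z_{q^\circ,\widetilde q})-\frac g2P\Omega_{\widetilde q}^2\Big]\le\frac{356\,\varepsilon}g.
$$

Combining this with (13) and $d(q^\circ,p)\le\sqrt\varepsilon$ gives

$$
\mathbb E\,d(\widetilde q,p)\le a(x_0)+\frac{356\,\varepsilon}{g^2(1-g)x_0}+\sqrt\varepsilon.
$$

The last two terms are at most $C_g\psi_g(\varepsilon)$. For the first, integration in (5) gives

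$$
a(x)\le
\begin{cases}
x^r/(1-r), & g<1/2,\\
x\log(e/x), & g=1/2,\\
rx/(r-1), & g>1/2.
\end{cases}
$$

In these three cases, $x_0$ equals $\varepsilon^{1-g}$, $\sqrt{\varepsilon/\log(e/\varepsilon)}$, and $\sqrt\varepsilon$, respectively. Thus $a(x_0)\le C_g\psi_g(\varepsilon)$. ∎

### D. Proof of Theorem 3

The notation in this part is local. Put $m=\lfloor\log_2N\rfloor$, $\varepsilon=\log N/n$, and $L=\log(e/\varepsilon)\ge1$.

**Step 1: The class.** A subject has four covariates:

- a static stratum $I\in\{1,\dots,m\}$;
- a static integer label $U$;
- a score $A(t)\in[0,1]$;
- a status that is $0$ until a diagnosis $\xi\in\{-1,1\}$ is made, and equals $\xi$ afterwards.

Let $\phi(w)=\frac12\sin(3\pi w)\,\mathbb I(w\ge1/3)$, which integrates to zero on $(0,1)$. For $\nu\in\{-1,1\}^m$, define

$$
q^\nu_t(w)\propto\{1+\mu_t\phi(w)\}\,\mathbb I(t<w<1),
\qquad
\mu_t=\begin{cases}\nu_IA(t)&\text{before diagnosis},\\ \xi&\text{from diagnosis on}.\end{cases}
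$$

The class $\mathcal Q=\{q^\nu\}$ depends only on $N$. Since $\phi$ is Lipschitz and $|\phi|\le1/2$, its members satisfy Assumption 2(b) with an absolute constant.

**Step 2: The data laws.** Let $\alpha:[0,L]\to(0,1/2]$ be nondecreasing and continuously differentiable. For an integer $J$, set

$$
h=\frac LJ,\qquad \alpha_j=\alpha(jh),\qquad a_j=\frac{\alpha_j}{1-\alpha_j},\qquad \rho_j=1-\frac{1+a_j}{1+a_{j+1}}.
$$

Visits take place at times $0<t_0<\dots<t_J<1/3$. With $t_{-1}=0$, let $A(t)=a_j$ on $[t_{j-1},t_j)$, and let $A(t)=a_J$ afterwards. Let $I$ and $U$ be independent and uniform on $\{1,\dots,m\}$ and $\{1,\dots,8n^2\}$.

Fix a map $R$ from labels to $\{0,\dots,J\}$. At visit $j$, an undiagnosed subject evolves as follows.

- If $j<R(U)$, the subject receives the diagnosis $\xi=-\nu_I$ with probability $\rho_j$, and otherwise remains undiagnosed.
- If $j=R(U)$, the subject receives a random diagnosis with mean $\nu_Ia_j$.

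Given this record, $T$ has density $1+\xi\phi$ on $(0,1)$. Thus $\min(T,1/3)$ is independent of the record.

Because $-\rho_j+(1-\rho_j)a_{j+1}=a_j$, backward induction shows that a subject awaiting visit $j$ has conditional mean diagnosis $\nu_Ia_j$, whatever the value of $R(U)\ge j$. The true forecaster is therefore $q^\nu$ for every $R$.

A subject who is alive and undiagnosed midway between $t_{R(U)-1}$ and $t_{R(U)}$ is censored there with probability $1-g$. There is no other censoring. Assumptions 1 and 3 hold.

**Step 3: Hiding the labels.** Put a prior on $R$ under which its values are independent, with $\mathbb P\{R(u)\ge j\}=e^{-jh}$ for $0\le j\le J$. The $n$ observed labels are distinct with probability at least $7/8$. The resulting mixture law of the sample is therefore within $1/8$ in total variation of $\bar P_\nu^{\otimes n}$, where $\bar P_\nu$ draws a fresh value of $R$ for each subject.

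Reveal the visit record up to censoring as if no event occurred before $1/3$. The actual observation can be simulated from this record without knowing $\nu$, so revealing it can only increase statistical distances.

Let $\theta=1-e^{-h}$. Under $\bar P_\nu$, the probability of remaining undiagnosed and uncensored after visit $j-1$ is

$$
F_j=e^{-jh}\frac{1+a_0}{1+a_j}\in\big[\tfrac12e^{-jh},\,e^{-jh}\big].
$$

The censoring probabilities do not depend on $\nu$. In stratum $i$, the probability of observing the diagnosis $\xi$ at visit $j$ is $(e_j+\xi\nu_is_j)/2$. For $j<J$,

$$
e_j=F_j\{g\theta+(1-\theta)\rho_j\}\ge\tfrac12g\theta e^{-jh},
$$

$$
\begin{aligned}
s_j&=F_j\{g\theta a_j-(1-\theta)\rho_j\}\\
&=(1+a_0)e^{-jh}\{g\theta\alpha_j-(1-\theta)(\alpha_{j+1}-\alpha_j)\}.
\end{aligned}
$$

At the last visit, $e_J=gF_J$ and $s_J=gF_Ja_J$.

Let $\mathsf H^2=\int(\sqrt{\mathrm dP_+}-\sqrt{\mathrm dP_-})^2$, where $P_\pm$ are the laws of one such record in stratum $i$ for $\nu_i=\pm1$. Then

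$$
\mathsf H^2=2\sum_{j=0}^J\Big(e_j-\sqrt{e_j^2-s_j^2}\Big)\le2\sum_{j=0}^J\frac{s_j^2}{e_j}.
$$

Using $1+a_0\le2$ and $a_J\le2\alpha(L)$, and passing to the limit in the Riemann sum,

$$
\limsup_{J\to\infty}\mathsf H^2\le\frac{16}g\int_0^Le^{-y}\{g\alpha(y)-\alpha'(y)\}^2\,\mathrm dy+8e^{-L}\alpha(L)^2.
\tag{17}
$$

**Step 4: Choice of the score.** With $c_0=1/50$, take

$$
\alpha(y)=
\begin{cases}
c_0e^{g(y-L)}, & g<1/2,\\
c_0L^{-1/2}e^{(y-L)/2}(L+2-y), & g=1/2,\\
c_0\sqrt\varepsilon, & g>1/2.
\end{cases}
$$

In each case $\alpha$ is nondecreasing, $\alpha\le2c_0$, and $\alpha(0)\ge c_0e^{-1/2}\psi_g(\varepsilon)$.

The integral in (17) is zero in the first case, equals $c_0^2e^{-L}$ in the second, and is at most $g^2c_0^2\varepsilon$ in the third. The right side of (17) is therefore at most $64c_0^2\varepsilon$. Fix $J$ large enough that $\mathsf H^2\le65c_0^2\varepsilon$.

**Step 5: Reduction to testing.** Suppose $\nu$ and $\nu'$ differ in one coordinate. Since $\log N\le2m$,

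$$
\mathrm{TV}(\bar P_\nu^{\otimes n},\bar P_{\nu'}^{\otimes n})\le\sqrt{n\mathsf H^2/m}\le\sqrt{130}\,c_0<\tfrac14.
$$

By Step 3, the corresponding mixtures over $R$ are at distance at most $1/2$.

The target is

$$
\mathbb P(T>2/3\mid H_0)=\frac13+\frac{\nu_Ia_0}{3\pi}.
$$

Give $\nu$ the uniform prior and apply Assouad's argument. In each stratum, the two possible targets differ by $2a_0/(3\pi)$, while the two sample laws have overlap at least $1/2$. The Bayes absolute error in that stratum is therefore at least $a_0/(6\pi)$.

Averaging over strata shows that some pair $(\nu,R)$ has risk at least

$$
\frac{a_0}{6\pi}\ge\frac{\alpha(0)}{6\pi}\ge\frac{\psi_g(\varepsilon)}{2000}.
$$

This completes the proof. ∎
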